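# A Short Combinatorial Proof for Approximating Degree Lower-bounded Arborescences and $\{0,1,\infty\}$ Max-Min Allocation

Claude

*Autonomous unpublished manuscript*

In the MaxMinDegree Arborescence problem, we must grow disjoint trees from the sources of an $N$-vertex digraph down to its sinks, maximizing the least out-degree of an inner vertex. Bateni, Charikar and Guruswami proved that for every integer $t>1$ it can be approximated within $\max\{2N^{1/t},O(\log^3N/\log\log N)\}$ in time $N^{O(t)}$. We give a short proof of their theorem with the better ratio $\max\{N^{1/t},O(\log^2N/\log\log N)\}$. The algorithm is a deterministic greedy recursion. Its analysis rests on a geometric series and Hall's theorem, and uses no linear program, probability or depth-reduction lemma.

The same recursion, run in a transversal matroid, handles MaxMin Allocation with $n$ players, $m$ items and utilities in $\{0,1,\infty\}$. It achieves ratio $\max\{n^{1/t},O(\log^3n/\log\log n)\}$ in time $(n+m)^{O(t)}$, with no restriction on the pattern of infinite utilities.

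Key Words and Phrases: Approximation algorithm, arborescence, fair allocation, recursive greedy

## 1. INTRODUCTION

Let $G=(V,E)$ be a digraph on $N$ vertices. Its *sources* are the vertices of in-degree zero, and its *sinks* are those of out-degree zero. For an integer $M\ge1$, an *$M$-pyramid* is a subgraph that contains every source, has all in-degrees at most one, and gives out-degree at least $M$ to each of its vertices that is not a sink of $G$. MaxMinDegree Arborescence asks for an $M$-pyramid with $M$ as large as possible.

The problem comes from MaxMin Allocation, or the Santa Claus problem. There, $m$ indivisible items are divided among $n$ players with additive utilities, and the smallest utility is to be maximized. A pyramid describes a cascade: a player who gives up her one valuable item must be paid with many cheap ones, each of which may be the valuable item of someone else.

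### 1.1 Previous work

Bateni et al. [2009] introduced the arborescence problem. Their central result, Theorem 4.15 of their report, is a $\max\{2N^{1/t},O(\log^3N/\log\log N)\}$-approximation in time $N^{O(t)}$. The proof makes an optimal solution shallow, solves a linear program with a variable for every short path, rounds it by a branching process, and bounds an exponential moment of the congestion. Their Section 5 extends the method to two classes of allocation instances with utilities in $\{0,1,\infty\}$, NoInfCycle and InfDegreeTwo. That extension needs a theorem on matchings in randomly pruned graphs and a rerouting argument for structures called floods.

Chakrabarty et al. [2009] independently obtained a tradeoff of the same kind for arbitrary additive utilities. Bamas, Morell and Rohwedder [2025] extended it to submodular utilities, and Bamas, Li and Rohwedder [2025] placed such tradeoffs in a general rounding framework. For arborescences, Bamas and Rohwedder [2023] reached ratio $(\log\log N)^{O(1)}$ in quasipolynomial time, and Li [2026] reached a constant ratio in expected time $N^{O(\log N)}$. All of these algorithms round large linear programs. Azar et al. [2026] rule out a polylogarithmic ratio in polynomial time under the Almost-Exponential Time Hypothesis.

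The closest work to ours is that of Li [2026]. In his Section 2.4 he observes that, for one source in a layered graph, the path LP can be rounded greedily. One builds a tree below a child, blocks its vertices and moves to the next child, and the blocked LP mass is bounded by counting vertices at each depth. His cost estimates also discount geometrically with depth. Our procedure uses this greedy step and this kind of discount, and we claim neither as new.

### 1.2 Contributions

We show that the greedy step yields the whole theorem of Bateni et al., for arbitrary digraphs with any number of sources, with no linear program to guide it. The proof turns on one statement, Lemma 3.1: if the recursion fails at a vertex of an optimal solution, then the part of that solution blocked beforehand has discounted weight at least one. Summing this over the sources shows that one greedy pass serves half of them, and the same sum pays for cutting off the recursion at a fixed depth. The resulting algorithm is deterministic and saves a factor $\log N$ in the polylogarithmic term (Theorem 3.4). It does not match the quasipolynomial-time ratios of Bamas and Rohwedder or of Li.

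We then repeat the argument in a matroid to cover every instance with utilities in $\{0,1,\infty\}$ (Theorem 4.4). This includes the InfDegreeOne, NoInfCycle and InfDegreeTwo instances with these utilities treated by Bateni et al. A tradeoff of this form already follows from [Chakrabarty et al. 2009]; our contribution is the short combinatorial proof.

Several other ingredients are borrowed.

- Removing congestion by a matching, and settling for value one when the optimum is small, are from [Bateni et al. 2009].
- Taking one copy of the instance per level, and serving the sources in rounds, are standard; see [Chakrabarty et al. 2009; Bamas and Rohwedder 2023].
- Greedy recursion is familiar from [Charikar et al. 1999; Chekuri and Pál 2005]. Comparing a stuck search with a feasible solution is in the spirit of [Haxell 1995; Annamalai et al. 2015].
- In Section 4, the matroid view of big items follows Davies et al. [2020]. Returning damaged players to a waiting list follows Chakrabarty et al. [2009].

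### 1.3 Organization

Section 2 records two matching facts, and Section 3 proves the main theorem. The rest is not needed for it. Section 4 treats allocations, and Section 5 shows that the same analysis applies to the path LP.

## 2. PRELIMINARIES

Logarithms are binary. We assume that $N\ge4$ and that $G$ has a source and no isolated vertex. Discarding the vertices of a pyramid that are unreachable from the sources leaves a pyramid that is a forest, with one tree per source. We take all pyramids to have this form.

A 1-pyramid exists exactly when all sources can be joined to sinks by vertex-disjoint paths. One matching or maximum flow computation finds such paths. We assume they exist, since otherwise there is no solution.

The second fact is a form of Hall's theorem.

**LEMMA 2.1.** *Let $C\ge1$. Consider a bipartite multigraph in which every right vertex has degree at most $C$ and every left vertex $v$ has degree at least $Cq_v$, where $q_v\ge0$ is an integer. In polynomial time we can assign $q_v$ neighbors to each left vertex $v$, using no right vertex twice.*

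PROOF. A set $X$ of left vertices meets at least $C\sum_{v\in X}q_v$ edges, so it has at least $\sum_{v\in X}q_v$ neighbors. Replace each $v$ by $q_v$ clones. By Hall's theorem, a maximum matching covers all clones. □

## 3. THE MAXMINDEGREE ARBORESCENCE PROBLEM

### 3.1 The algorithm

Fix positive integers $k$ and $h$. A *slot* is a pair $(v,i)$ of a vertex $v$ and a *level* $i\in\{0,\dots,h\}$. Procedure GROW, in Figure 1, tries to build a $k$-ary tree of slots whose leaves are sinks, avoiding a set $F$ of blocked slots.

> **Procedure GROW$(v,i,F)$**
> **Input:** *A slot $(v,i)$ and a set of slots $F\supseteq V\times\{h\}$.*
> **Output:** *A tree $T$ of slots rooted at $(v,i)$, or failure.*
>
> 1. If $(v,i)\in F$, fail.
> 2. Let $T=\{(v,i)\}$. If $v$ is a sink, return $T$.
> 3. For each out-neighbor $u$ of $v$ in turn, call GROW$(u,i+1,F\cup T)$. If it returns a tree, attach that tree to the root of $T$. As soon as the root has $k$ children, return $T$.
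> 4. Fail.

*Fig. 1. The greedy recursion.*

Since level $h$ is blocked, a call takes time $N^{O(h)}$. The tree $T$ is always disjoint from $F$, and it has at most $k^d$ slots on level $i+d$.

A *round* starts with $F=V\times\{h\}$ and calls GROW$(r,0,F)$ for each source $r$ not yet served. Whenever a tree is returned, we keep it, add its slots to $F$, and declare $r$ *served*. We run $R=\lfloor\log N\rfloor+1$ rounds, resetting $F$ each time.

### 3.2 The analysis

For the next two lemmas, suppose that $G$ has a $4k$-pyramid $P$. For $v\in P$, let $\ell(v)$ be its depth in $P$, and let $P_v$ be the subtree consisting of $v$ and its descendants. Measure how much of $P_v$ is blocked by

$$\varphi_v(F)=\sum_{w\in P_v:\ (w,\ell(w))\in F}(2k)^{\ell(v)-\ell(w)}.$$

This is monotone in $F$, and a slot on level $\ell(v)+d$ contributes at most $(2k)^{-d}$.

**LEMMA 3.1.** *If $v\in P$ and GROW$(v,\ell(v),F)$ fails, then $\varphi_v(F)\ge1$.*

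PROOF. We use downward induction on $\ell(v)\le h$. If $(v,\ell(v))\in F$, the term $w=v$ suffices. This covers the case $\ell(v)=h$.

Otherwise $v$ is not a sink, and all its out-neighbors were tried. Let $U$ be the final tree $T$ without its root, and let $u$ be a child of $v$ in $P$. If the call on $u$ succeeded, then $(u,\ell(u))\in U$. If it failed, the induction hypothesis applies to a blocked set contained in $F\cup T$. The root of $T$ contributes nothing to $\varphi_u$, so in both cases $\varphi_u(F\cup U)\ge1$. Summing over the at least $4k$ children,

$$2\ \le\ \frac1{2k}\sum_u\varphi_u(F\cup U)\ =\ \varphi_v(F\cup U)\ \le\ \varphi_v(F)+\sum_{d\ge1}\frac{k^d}{(2k)^d}\ =\ \varphi_v(F)+1.\qquad\square$$

**LEMMA 3.2.** *If $(2k)^h>N$, every round serves at least half of the sources it tries. Hence $R$ rounds serve all sources.*

PROOF. Suppose that $f$ sources fail and $g$ succeed, and let $F$ be the blocked set at the end of the round. By Lemma 3.1 and monotonicity, $\varphi_r(F)\ge1$ for each failed source $r$.

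Add these inequalities. The trees $P_r$ are disjoint, so a slot on level $d$ contributes at most $(2k)^{-d}$ to the total. The slots of $F$ on level zero belong to served sources and contribute nothing. The rest of $F$ consists of $V\times\{h\}$ and at most $gk^d$ tree slots on each level $d\ge1$. Therefore

$$f\ \le\ \frac{N}{(2k)^h}+g\sum_{d\ge1}\frac{k^d}{(2k)^d}\ <\ 1+g,$$

and $f\le g$. After $R$ rounds, at most $N/2^R<1$ sources remain. □

The kept trees may use a vertex several times, but only once per level and round.

**LEMMA 3.3.** *Let $C=hR$ and $k\ge C$. If the $R$ rounds serve all sources, a $\lfloor k/C\rfloor$-pyramid can be extracted from the kept trees in polynomial time.*

PROOF. Each vertex occurs at most $C$ times in the kept trees. For every non-sink $v$ that occurs, choose one occurrence, and join a left copy of $v$ to right copies of the $k$ children of that occurrence. Left degrees are $k$ and right degrees are at most $C$.

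Lemma 2.1 gives each such $v$ its own $\lfloor k/C\rfloor$ out-neighbors, all of which occur in the kept trees. The selected edges have in-degrees at most one, and every source occurs. The part reachable from the sources is the required pyramid. □

**THEOREM 3.4.** *For every integer $t\ge1$, MaxMinDegree Arborescence has a deterministic algorithm with running time $N^{O(t)}$ and approximation ratio*

$$\max\{N^{1/t},\ O(\log^2N/\log\log N)\}.$$

*In particular, ratio $O(\log^2N/\log\log N)$ is achieved in time $N^{O(\log N/\log\log N)}$.*

PROOF. Put $h=2t$ and $C=hR$. For every $k$ with $C\le k\le N$, run the $R$ rounds, and apply Lemma 3.3 if all sources are served. Also compute a 1-pyramid. Output the best pyramid found.

Let $M$ be the optimum. We claim that the ratio is at most $\max\{N^{1/t},8C\}$. If $M$ is at most this number, the 1-pyramid suffices. Otherwise, consider $k=\lfloor M/4\rfloor\ge2C$. Then $(2k)^2\ge4k+3\ge M$, so $(2k)^h\ge M^t>N$. Lemmas 3.2 and 3.3 give a pyramid of degree $\lfloor M/(4C)\rfloor\ge M/(8C)$, as claimed.

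Finally, $8C=O(t\log N)$. This proves the theorem for $t\le t_0=\lceil\log N/\log\log N\rceil$. For larger $t$, run the algorithm with $t_0$ instead, and note that $N^{1/t_0}\le\log N$. □

## 4. INSTANCES WITH UTILITIES IN $\{0,1,\infty\}$

Let $A$ be a set of $n\ge4$ players and $B$ a set of $m$ items. An item is *big* for a player who values it at $\infty$, and *small* for one who values it at $1$.

Call $I\subseteq A\cup B$ *independent* if the players in $I$ can be given distinct big items that are not in $I$. The items in $I$ should be thought of as reserved for use as small items. These sets form a transversal matroid: join each player to her big items, and each item to itself only. Independence is tested by bipartite matching. We use three textbook properties of matroids [Oxley 2011], where a *circuit* is a minimal dependent set.

(M1) If $I$ and $I'$ are independent, then $I$ extends within $I\cup I'$ to an independent set of size at least $|I'|$.

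(M2) If $I$ is independent and $I+e$ is not, then $I+e$ contains a unique circuit. It contains $e$, and it consists of those $u$ for which $I+e-u$ is independent.

(M3) Say that $Z$ *spans* $e$ if $e\in Z$ or some circuit within $Z+e$ contains $e$. An independent set whose elements are all spanned by $Z$ has size at most $|Z|$.

### 4.1 The recursion

Fix positive integers $k$ and $h$. In place of blocked slots we maintain independent sets $I_0,\dots,I_h$, using the procedures of Figure 2.

> **Procedure INSERT$(e,i)$**, for $e\notin I_i$
>
> 1. If $I_i+e$ is independent, add $e$ to $I_i$ and succeed.
> 2. For each player $u$ in the circuit of $I_i+e$, call OUTSOURCE$(u,i+1)$. At the first success, replace $I_i$ by $I_i+e-u$ and succeed.
> 3. Fail.
>
> **Procedure OUTSOURCE$(p,i)$**
>
> 1. If $i>h$, fail.
> 2. For each small item $j$ of $p$ that is not in $I_i$, call INSERT$(j,i)$. At the $k$-th success, record these $k$ items as a *bundle* of $p$ in $I_i$ and succeed.
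> 3. Undo all changes made since this call began, and fail.

*Fig. 2. The greedy recursion in the matroid.*

The sets stay independent by (M2). A call on level $i$ alters only $I_i,\dots,I_h$, and a failed call has no net effect. Items leave a set only through an undo, so bundles in the same set are disjoint. By induction, when OUTSOURCE$(p,i)$ leaves Step 2 it has added at most $k^{l-i+1}$ items to $I_l$, for each $l\ge i$.

A *round* takes an independent set $H\subseteq A$ and a set $S\subseteq A\setminus H$ of waiting players. It sets $I_0=\dots=I_h=H$ and calls INSERT$(s,0)$ for each $s\in S$. Note that $I_0$ never contains an item.

For the next two lemmas, fix a round and suppose that an allocation of value at least $4k$ exists. Let $L^*$ be the set of players who get no big item in it. For $p\in L^*$, let $B_p^*$ consist of $4k$ of the small items she gets. The sets $B_p^*$ are disjoint, and

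$$(A\setminus L^*)\ \cup\bigcup_{p\in L^*}B_p^*\quad\text{is independent.}\tag{1}$$

For a tuple $Z=(Z_1,\dots,Z_h)$ of item sets and $1\le i\le h+1$, define

$$\Phi_i(Z)=\frac{n}{(2k)^{h-i+1}}+\sum_{l=i}^h\frac{|Z_l|}{(2k)^{l-i+1}}.$$

Call a player $p$ *$(i,Z)$-stuck* if some failed call OUTSOURCE$(p,i)$ began at a moment when, for all $l\ge i$, the items of $I_l$ belonged to $Z_l$.

**LEMMA 4.1.** *At most $\Phi_i(Z)$ players of $L^*$ are $(i,Z)$-stuck.*

PROOF. We use downward induction on $i$, for all $Z$ at once. The case $i=h+1$ holds because $\Phi_{h+1}(Z)=n$.

Let $i\le h$, and let $X$ be the set of $(i,Z)$-stuck players in $L^*$. Choose one witnessing call for each. For $l\ge i$, enlarge $Z_l$ by the items that are in $I_l$ just before one of the chosen calls performs its Step 3. Call the resulting tuple $Z'$. Then $|Z'_l|\le|Z_l|+|X|k^{l-i+1}$, so

$$\Phi_i(Z')\le\Phi_i(Z)+|X|.$$

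Let $Y$ be the set of all $(i+1,Z')$-stuck players, and take $p\in X$ and $j\in B_p^*$. If $j\notin Z'_i$, the chosen call for $p$ tried INSERT$(j,i)$, which failed. Every other item of the circuit it examined lies in $Z'_i$. Every player of that circuit failed to be outsourced, starting from a state whose items on the levels $l>i$ lay in $Z'_l$, and so belongs to $Y$. In either case, $Z'_i\cup Y$ spans $j$.

Thus $Z'_i\cup Y$ spans $(Y\setminus L^*)\cup\bigcup_{p\in X}B_p^*$, which is independent by (1). By (M3) and the induction hypothesis,

$$4k|X|\ \le\ |Z'_i|+|Y\cap L^*|\ \le\ |Z'_i|+\Phi_{i+1}(Z')\ =\ 2k\,\Phi_i(Z')\ \le\ 2k\,(\Phi_i(Z)+|X|).$$

Hence $|X|\le\Phi_i(Z)$. □

**LEMMA 4.2.** *If $(2k)^h>n$, at most half of the calls INSERT$(s,0)$ in the round fail.*

PROOF. Let $D\subseteq S$ be the set of players whose calls fail, and let $g=|S\setminus D|$. Let $Z_l$ be the set of items in $I_l$ at the end of the round, so that $|Z_l|\le gk^l$. Let $Y$ be the set of $(1,Z)$-stuck players.

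For $s\in D$, the circuit examined by INSERT$(s,0)$ lies in $Y$. It contains $s$ and no other member of $D$, since these never enter $I_0$. So $D\subseteq Y$, and $Y\setminus D$ spans all of $Y$. As $Y\setminus L^*$ is independent, (M3) gives $|Y\setminus L^*|\le|Y|-|D|$. By Lemma 4.1,

$$|D|\ \le\ |Y\cap L^*|\ \le\ \Phi_1(Z)\ \le\ \frac n{(2k)^h}+g\ <\ 1+g.\qquad\square$$

### 4.2 The algorithm

One step has no counterpart in Section 3. A newly inserted player may need an item that is reserved for a bundle. We let her have it, and send badly damaged players back to wait. In this subsection, $R=3(\lfloor\log n\rfloor+1)$ and $C=hR$.

**LEMMA 4.3.** *Suppose that an allocation of value at least $4k$ exists, that $(2k)^h>n$, and that $k\ge8CR$. Then an allocation of value at least $\lfloor k/(2C)\rfloor$ can be found in time $(n+m)^{O(h)}$.*

PROOF. We maintain a partition $A=H\cup L\cup S$ and a list of item sets, called *pools*, with two properties:

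- $H$ is independent, and so is $H\cup J$ for every pool $J$;
- every player of $L$ has a bundle in some pool, and bundles in the same pool are disjoint.

Initially $S=A$ and there are no pools. Repeat the following steps exactly $R$ times.

*Insert.* Run a round on $H$ and $S$. Let $D\subseteq S$ be the players whose insertion failed, and let $O\subseteq(H\cup S)\setminus D$ be those who acquired a bundle. Keep one bundle for each player of $O$. Append the item sets of $I_1,\dots,I_h$ to the list as $h$ new pools. Only players of $O$ have been removed from the sets $I_l$. Hence $H'=(H\cup S)\setminus(D\cup O)$ lies in $I_0$ and is independent. Likewise, $K=H\setminus O$ lies in every $I_l$, so $K\cup J$ is independent for every pool $J$, old or new.

*Trim.* For each pool $J$, apply (M1) to $H'$ and $K\cup J$. Since $K\subseteq H'$, this gives $J'\subseteq J$ such that $H'\cup J'$ is independent and

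$$|J\setminus J'|\ \le\ |H'|-|K|\ \le\ |S|.$$

Replace $J$ by $J'$, deleting the lost items from the bundles in this pool.

*Update.* There are at most $C$ pools, so at most $C|S|$ deletions were made. Hence at most $|S|/4$ players have just lost $4C$ or more items. They give up their bundles and, together with $D$, form the new $S$. The other players of $L\cup O$ form the new $L$, and $H'$ is the new $H$.

Both properties are preserved. By Lemma 4.2, each repetition multiplies $|S|$ by at most $3/4$. Since $(3/4)^R<1/n$, the set $S$ ends empty. There are then exactly $C$ pools, and every bundle has at least $k-4CR\ge k/2$ items.

For each pool $J$, match $H$ to big items outside $J$, and join the owner of each bundle in $J$ to the items of that bundle. Superimpose these $C$ graphs. Every item has degree at most $C$. Every player of $H$ has $C$ edges, all to big items, and every player of $L$ has at least $k/2$ edges to small items. Apply Lemma 2.1 with demand $1$ on $H$ and $\lfloor k/(2C)\rfloor$ on $L$.

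The recursion has depth $O(h)$ and branches at most $n+m$ ways, which gives the running time. □

**THEOREM 4.4.** *For every integer $t\ge1$, MaxMin Allocation with utilities in $\{0,1,\infty\}$ has a deterministic algorithm with running time $(n+m)^{O(t)}$ and approximation ratio $\max\{n^{1/t},O(\log^3n/\log\log n)\}$.*

PROOF. Let $M$ be the optimum. Bipartite matching finds an allocation of value $\infty$ if there is one, and an allocation of value at least $1$ if there is one. So assume $1\le M\le m$.

Put $h=2t$, and run the algorithm of Lemma 4.3 for every $k$ with $8CR\le k\le m$. Discard the runs that end with $S\ne\emptyset$, and output the best allocation found.

If $M\le\max\{n^{1/t},32CR\}$, value $1$ achieves this ratio. Otherwise $k=\lfloor M/4\rfloor$ satisfies $k\ge8CR$ and $(2k)^h\ge M^t>n$. Lemma 4.3 then gives value at least $\lfloor M/(8C)\rfloor\ge M/(16C)$. Since $32CR=O(t\log^2n)$, capping $t$ at $\lceil\log n/\log\log n\rceil$ as before completes the proof. □

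## 5. CONNECTION TO THE PATH RELAXATION

GROW never consults a linear program, but it can be analyzed against one. We return to the notation of Section 3. The relaxation of Bateni et al. [2009] can be written with a variable $x_\pi\ge0$ for each simple path $\pi$ that starts at a source and has $|\pi|<h$ edges. One-vertex paths have $x_\pi=1$. Writing $\rho\succeq\pi$ when $\pi$ is a prefix of $\rho$, the constraints are

$$\sum_u x_{\pi u}\ge Mx_\pi\qquad\text{for all $\pi$ not ending at a sink,}\tag{2}$$

$$\sum_{\rho\succeq\pi,\ \rho\text{ ends at }w}x_\rho\le x_\pi\qquad\text{for all $\pi$ and $w$,}\tag{3}$$

$$\sum_{\rho\text{ ends at }w}x_\rho\le1\qquad\text{for all $w$.}\tag{4}$$

**THEOREM 5.1.** *If this system is feasible and $M\ge4hR$, the rounds of Section 3 with $k=\lfloor M/4\rfloor$ yield a $\lfloor M/(4hR)\rfloor$-pyramid.*

PROOF. Give a path $\rho$ ending at $w$ the slot $\sigma(\rho)=(w,|\rho|)$, and define

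$$\varphi_\pi(F)=\sum_{\rho\succeq\pi:\ \sigma(\rho)\in F}x_\rho\,(2k)^{|\pi|-|\rho|}.$$

We claim that if GROW fails at $\sigma(\pi)$ with blocked set $F$, then $\varphi_\pi(F)\ge x_\pi$. This is clear if $\sigma(\pi)\in F$. Otherwise define $U$ as in Lemma 3.1. The same induction gives $\varphi_{\pi u}(F\cup U)\ge x_{\pi u}$ for every extension $\pi u$, so (2) gives $\varphi_\pi(F\cup U)\ge2x_\pi$. By (3), the slots of $U$ contribute at most $x_\pi\sum_{d\ge1}k^d/(2k)^d=x_\pi$. The claim follows.

Now sum over the failed sources of a round, as in Lemma 3.2. By (4), a slot on level $d$ contributes at most $(2k)^{-d}$, and the blocked slots on levels $0$ and $h$ contribute nothing. Hence $f\le g$, all sources are served within $R$ rounds, and Lemma 3.3 applies. □

Bateni et al. [2009, Section 6] derive the path constraints from the Sherali–Adams hierarchy. We neither use nor reprove that derivation.

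## 6. CONCLUDING REMARKS

Apart from rounding to integers, the recursion itself loses only a factor of four in degree. The logarithmic losses in Theorem 3.4 come from reusing a vertex on different levels and in different rounds. It would be interesting to remove them by an equally short argument, and so recover the constant ratio of Li [2026].

Lemma 4.1 counts items, and therefore relies on all small items having the same value. We leave open whether a comparably simple recursion handles arbitrary additive utilities.
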